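# Distributed primal–dual gradient dynamics without strict convexity, multipliers or feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Hong and Liu proved that their distributed gradient algorithm solves a smooth convex program with private constraints if one objective has a positive definite Hessian, a solution exists, and Slater's condition holds. We analyze the same algorithm, on a connected undirected graph with convex $C^2$ data, without curvature, constraint qualification or feasibility. We assume that the set $S$ of optimal points of least violation is nonempty and bounded. We prove that the estimates stay bounded, even when the multipliers diverge. Every limiting motion is a finite sum of harmonic oscillations about a point of $S$, and each frequency must be generated by the constraints of every agent. In the absence of such a resonance the estimates approach $S$. This holds if one agent is unconstrained and, for feasible problems with at least two agents, for all but finitely many scalings of one agent's constraints. Examples show the limits of the theorem, which is then applied to load sharing in possibly overloaded grids.

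**Keywords:** Distributed optimization; Primal–dual dynamics; Constraint qualification; Infeasibility; Load sharing

## 1. Introduction

In distributed constrained optimization, agents minimize the sum of their objectives while keeping their data private [2]. Continuous-time methods for this task often combine integral consensus feedback [3] with the Arrow–Hurwicz–Uzawa dynamics [4,5]. Yi, Hong and Liu [1] gave such a method for private inequality constraints. Their Theorem 4.4 states that all agents reach the optimum if the graph is connected, one local Hessian is positive definite everywhere, and the problem has a solution and a strictly feasible point.

Later work has weakened the curvature requirement. Cherukuri, Mallada and Cortés [6] replaced the hybrid invariance argument of [5], whose hypotheses can fail, and [7] requires only local strong convexity–concavity. Holding and Lestas [8] proved that the limiting solutions of a projected saddle flow obey a linear differential equation, which is the closest precedent for our result. Observability conditions and modified dynamics are studied in [9,10], and exponential stability of related algorithms in [11,12]. All these analyses start from a saddle point of the Lagrangian.

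Problems without saddle points have been studied for other algorithms. The augmented Lagrangian method solves the closest feasible problem [13,14], and Andrews, Carpentier and Taylor [15] prove this under a recession condition, without multipliers. Related results cover Douglas–Rachford splitting [16] and the primal–dual hybrid gradient method for linear programs [17]. These analyses use a proximal structure that makes successive differences converge. The algorithm of [1] has no such property, and it can oscillate forever on a linear program.

Both difficulties can occur together, for example in load sharing with linear costs and excessive demand. This paper describes the behavior of the unmodified algorithm of [1] in that generality. When the set $S$ of least-violation optimal points is nonempty and bounded, we prove the following (Theorem 4.7).

- The estimates are bounded. Their limiting motions are harmonic oscillations about points of $S$, with frequencies and amplitudes fixed by the trajectory.
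- Oscillation requires a common eigenvalue and eigenvector of matrices formed from the constraint gradients of each agent. If there is none, the estimates approach $S$. Differences between the agents can thus replace curvature.
- Under the Hessian assumption of [1], the residual reaches its least possible value at the rate $o(t^{-1/2})$, and the exponent is sharp.

The main new step bounds the displacement of the state over time windows of length $\sqrt t$, after removal of a linear drift. This bound replaces the compactness that a saddle point would provide. We also use classical ideas on nonexpansive dynamics: the drift vector of Pazy [18], the isometric character of limiting motions [19,8], screw lines [20], and Opial's argument [21]. The dissipation of the speed is used in [5,1].

Section 2 states the problem, and Section 3 recalls the algorithm and defines resonance. Section 4 contains the analysis and the examples. Section 5 treats load sharing, and Section 6 concludes.

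*Notations:* $|\cdot|$ is the Euclidean norm and $\mathbf 1\in\mathbb R^N$ is the all-ones vector. For a function of time, $\Delta_h\phi(s)=\phi(s+h)-\phi(s)$, and $\langle\phi\rangle=\lim_{\tau\to\infty}\tau^{-1}\int_0^\tau\phi$ is its mean. For a differentiable convex $\phi$,
$$B_\phi(u,u')=\phi(u)-\phi(u')-\nabla\phi(u')^T(u-u')\ge0 .$$
If $B_\phi(u,u')=0$, then $u$ minimizes $B_\phi(\cdot,u')$, so $\phi$ has the same tangent plane at $u$ and $u'$. In particular, $\nabla\phi$ is constant on any convex set on which $\phi$ is affine.

## 2. Problem formulation

Agent $i\in\{1,\dots,N\}$ holds an objective $f_i$ and finitely many constraint functions $g_{ij}$, possibly none. As in [1], all these functions are convex and $C^2$ on $\mathbb R^m$.

**Problem 1.** Minimize $\sum_i f_i(u)$ subject to $g_{ij}(u)\le0$ for all $i,j$.

**Assumption 1.** The communication graph is undirected and connected.

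Let $L$ be its Laplacian and $\mathbf L=L\otimes I_m$. For the stacked estimates $x=(x_1,\dots,x_N)$, put $g(x)=(g_{ij}(x_i))_{i,j}$ and
$$F(x)=\sum_if_i(x_i)+\tfrac12x^T\mathbf Lx,\qquad G(x)=(\mathbf Lx,\ g(x)),\qquad G^+(x)=(\mathbf Lx,\ \max\{g(x),0\}).$$
The residual $G^+$ records disagreement and constraint violation. We write $\nabla G$ for the transposed Jacobian and $K=\{(v,\lambda):\lambda\ge0\}$. The relation $y\preceq y'$ means equality in the first block and $\le$ in the second.

**Problem 2.** Minimize $F$ over $C=\operatorname{argmin}|G^+|^2$. Denote the solution set by $S$.

If Problem 1 is feasible, then $S$ consists of the points $\mathbf 1\otimes u$ with $u$ optimal for Problem 1. Otherwise $S$ contains the cheapest least-squares compromises between agreement and the local constraints, and the blocks $x_i$ may differ.

**Lemma 2.1.** *If $C\neq\emptyset$, then $G^+$ has a constant value $b\in K$ on $C$. Moreover, $C=\{x:G(x)\preceq b\}$, $\nabla G(x)b=0$ on $C$, and for all $x$,*
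$$b^T(G(x)-b)\ge0,\qquad |G^+(x)-b|^2\le|G^+(x)|^2-|b|^2. \tag{1}$$

**Proof.** Take $x'\in C$ and $b=G^+(x')$. Stationarity gives $\nabla G(x')b=0$. Hence the convex function $b^TG$ is minimized at $x'$, with value $|b|^2$. Since $b^TG^+\ge b^TG$, both inequalities follow. The second shows that $G^+=b$ on $C$. Finally, $G(x)\preceq b$ implies $|G^+(x)|\le|b|$. □

We write $b_{ij}$ for the entry of $b$ belonging to $g_{ij}$. A *multiplier* of Problem 2 is a vector $y^*\in K$ such that $F(x)+y^{*T}(G(x)-b)\ge\min_CF$ for all $x$.

**Assumption 2.** $S$ is nonempty, and either $S$ is bounded or Problem 2 has a multiplier.

**Remark 2.2.** Under the hypotheses of [1, Theorem 4.4], $b=0$ and $S$ is a singleton, so Assumption 2 holds.

## 3. Distributed optimization algorithm

The algorithm of [1, eq. (6)] is
$$\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\sum_{k\sim i}(x_i-x_k)-\sum_{k\sim i}(v_i-v_k)-\sum_j\lambda_{ij}\nabla g_{ij}(x_i),\\
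\dot v_i&=\sum_{k\sim i}(x_i-x_k),\qquad \dot\lambda_{ij}=[g_{ij}(x_i)]^+_{\lambda_{ij}},\qquad \lambda_{ij}(0)\ge0 .
\end{aligned}\tag{2}$$
Here $k\sim i$ runs over the neighbors of $i$, and $[a]^+_\lambda$ equals $a$ if $a>0$ or $\lambda>0$, and $0$ otherwise. With $y=(v,\lambda)$ and $z=(x,y)$, this reads
$$\dot x=-\nabla F(x)-\nabla G(x)y,\qquad \dot y=G(x)+\nu,$$
where the projection term satisfies $0\preceq\nu$ and $\nu^Ty=\nu^T\dot y=0$.

The saddle operator of $F(x)+y^TG(x)$ on $\mathbb R^{mN}\times K$ is maximal monotone [22], and the right side of (2) is minus its least-norm element. Therefore [23, Theorem 3.1] gives the following.

**Lemma 3.1.** *From each initial state, (2) has a unique Lipschitz solution on $[0,\infty)$. Its right derivative satisfies (2) at all times and has nonincreasing norm. The distance between two solutions is nonincreasing.*

We next identify the obstruction to convergence. Let $I_i$ be the set of $j$ such that $g_{ij}(x_i)=b_{ij}$ for all $x\in S$. For $j\in I_i$, the gradient $a_{ij}=\nabla g_{ij}(x_i)$ does not depend on $x\in S$.

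**Definition 3.2.** A number $\omega>0$ is *resonant* if there are $x^\circ\in S$, $e\in\mathbb R^m\setminus\{0\}$ and sets $J_i\subseteq I_i$ such that, for every agent $i$:

- (R1) $f_i$ and the $g_{ij}$ with $j\in J_i$ are affine on the segment $[x_i^\circ-e,\,x_i^\circ+e]$;
- (R2) the remaining $g_{ij}$ are nonpositive on this segment;
- (R3) $M_ie=\omega^2e$, where $M_i=\sum_{j\in J_i}a_{ij}a_{ij}^T$.

The problem is *nonresonant* if no $\omega>0$ is resonant.

**Lemma 3.3.** *Under Assumptions 1 and 2, each of the following implies nonresonance.*

*(a) Some $f_i$ is strictly convex.*

*(b) Some agent has no constraints, or only strictly convex ones.*

*(c) $\bigcap_i\operatorname{span}\{a_{ij}:j\in I_i\}=\{0\}$.*

*Moreover, if Problem 1 is feasible and $N\ge2$, then multiplying the constraints of agent 1 by $\kappa>0$ gives a nonresonant problem for all but finitely many $\kappa$.*

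**Proof.** Case (a) contradicts (R1). In case (b), (R1) forces $J_i=\emptyset$ for that agent, which contradicts (R3). In case (c), (R3) forces $e=0$.

In a feasible problem, scaling preserves $S$, the sets $I_i$ and Assumption 2, and it multiplies $M_1$ by $\kappa^2$. Resonance then requires $\kappa^2$ to be a ratio of positive eigenvalues of $M_2$ and of the unscaled $M_1$. There are only finitely many choices of $J_1$ and $J_2$. □

For instance, let $f_i(u)=-u$ and $g_{i1}(u)=u$ for all $i$. Then $x_i=\cos t$, $v_i=0$, $\lambda_{i1}=1+\sin t$ solves (2). If $N\ge2$ and agent 1 writes its constraint as $2u\le0$, the resonance disappears.

## 4. Convergence analysis

Assumptions 1 and 2 are in force through Theorem 4.7. Fix a solution of (2) and a point $x^*$ in the relative interior of $S$. Subtract a constant from $F$ so that $F=0$ on $S$. Let $r=|\dot z(0)|$. The letter $c$ denotes constants that depend only on the data and the trajectory.

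Define
$$\Lambda(x,y)=F(x)+y^T(G(x)-b),\qquad \ell(t)=\Lambda(z(t)),\qquad H(t)=\nabla^2_{xx}\Lambda(z(t)),$$
$$\eta=y-tb,\qquad p=b^T\dot\eta,\qquad \zeta=(x-x^*,\eta),\qquad W=\tfrac12|\zeta|^2 .$$
We have $\dot\eta=G(x)-b+\nu$, so $p\ge0$ by (1). Also $\Lambda(x^*,y)\le0$ for $y\in K$. Differentiation and convexity give, almost everywhere,
$$\tfrac{d}{dt}\tfrac12|\eta|^2=\ell-F(x)-tp,\qquad \dot\ell=|\dot\eta|^2+p-|\dot x|^2,\qquad \ell\le r|x-x^*| . \tag{3}$$
In particular $\ell$ is Lipschitz. Adding the derivative of $\frac12|x-x^*|^2$ to the first identity gives
$$\dot W=-F(x)-Q,\qquad Q=B_{\Lambda(\cdot,y)}(x^*,x)-\Lambda(x^*,y)+tp, \tag{4}$$
and the three terms of $Q$ are nonnegative.

Identity (4) holds with any point of $S$ in place of $x^*$. If $y^*$ is a multiplier, it follows that
$$\tfrac{d}{dt}\tfrac12\big(|x-x'|^2+|\eta-y^*|^2\big)\le-\Lambda(x,y^*)\le0\qquad\text{for all }x'\in S. \tag{5}$$

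Without a multiplier, we compare the trajectory with its own time shifts. For $h\ge0$, the quantity
$$E_h(s)=|\Delta_hz(s)|^2-h^2|b|^2=|\Delta_h\zeta(s)|^2+2h\int_s^{s+h}p \tag{6}$$
is nonincreasing in $s$ by Lemma 3.1. Put
$$\sigma(s,h)=B_{\Lambda(\cdot,y(s))}\big(x(s+h),x(s)\big)+\nu(s+h)^Ty(s)\ge0,\qquad \Theta(s,h)=\int_s^{s+h}\ell-\tfrac12|\Delta_hx(s)|^2 .$$

**Lemma 4.1.** *We have*
$$\int_0^\infty\sigma(s,h)\,ds\le\tfrac12r^2h^2,\qquad \int_0^\infty\dot x^TH\dot x\,dt\le r^2, \tag{7}$$
*and, for almost all $(s,h)$,*
$$\tfrac12\,\partial_h\big(|\Delta_h\eta(s)|^2-|\Delta_hx(s)|^2\big)=\partial_s\Theta(s,h)-\sigma(s,h)-h\,p(s+h). \tag{8}$$

**Proof.** Expanding the derivative shows that $-\partial_s\frac12|\Delta_hz(s)|^2$ is the sum of $\sigma(s,h)$ and the same nonnegative expression with the times $s$ and $s+h$ exchanged. Since $|\Delta_hz(0)|\le rh$, the first bound follows. Dividing it by $h^2$ and applying Fatou's lemma as $h\downarrow0$ gives the second.

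With $t=s+h$,
$$\begin{aligned}
\tfrac12\partial_h|\Delta_h\eta|^2&=\big(y(t)-y(s)-hb\big)^T\big(G(x(t))-b+\nu(t)\big)\\
&=\ell(t)-\Lambda(x(t),y(s))-\nu(t)^Ty(s)-hp(t)\\
&=\ell(t)-\ell(s)+\dot x(s)^T\Delta_hx-\sigma(s,h)-hp(t).
\end{aligned}$$
Now use $\dot x(s)^T\Delta_hx=(\partial_h-\partial_s)\frac12|\Delta_hx|^2$. □

Identity (8) bounds the dual displacement by the primal one. This leads to the central estimate.

**Lemma 4.2.** *The trajectory $x(t)$ is bounded, and $E_h(T)\le c$ for all $T\ge1$ and $0\le h\le\sqrt T$.*

**Proof.** *Step 1: a growth bound.* We claim that, for some $\delta>0$,
$$F(x(t))\ge\delta|x(t)-x^*|-c . \tag{9}$$
If a multiplier exists, $x(t)$ is bounded by (5), and (9) is immediate.

Otherwise $S$ is bounded. Since $|G^+(x)|\le|\dot y|\le r$, the trajectory lies in the convex set $C_r=\{|G^+|\le r\}\supseteq C$. Nonempty sublevel sets of a closed convex function have the same recession cone [24, Theorem 8.7]. Hence $C_r\cap\{F\le1\}$ has the recession cone of $S=C\cap\{F\le0\}$, and is bounded. Convexity along rays from $x^*$ now gives (9).

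Integrating (4), we obtain
$$W(T)+\delta\int_0^T|x-x^*|\,dt+\int_0^Ttp\,dt\le c(1+T). \tag{10}$$

*Step 2: the displacement.* Let $R(t)=1+\max_{[0,t]}|x-x^*|$. Fix $T\ge1$ and $h\le\sqrt T$, and write $R=R(T+\sqrt T)$. By (10),
$$\int_0^T|\Delta_hx|^2ds\le4R\int_0^{T+h}|x-x^*|\,ds\le cRT .$$
For $0\le k\le h$, the last part of (3) gives $\Theta(T,k)\le rRk$. The first part of (3), together with (9), gives $\int_0^k\ell\ge-c(1+k)$. By (10), it follows that $-\Theta(0,k)\le c(1+k)$.

Integrating (8) over $[0,T]\times[0,h]$ therefore yields $\int_0^T|\Delta_h\eta|^2ds\le cRT$. Also $\int_{T/2}^{2T}p\le c$ by (10). The monotonicity of (6) gives
$$\tfrac T2E_h(T)\le\int_{T/2}^TE_h(s)\,ds\le cRT+2h^2\int_{T/2}^{2T}p ,$$
and hence
$$E_h(T)\le cR. \tag{11}$$

*Step 3: closing the estimate.* By (4) and the convexity of $\frac12|\cdot|^2$,
$$\frac1{\sqrt T}\int_T^{T+\sqrt T}F(x)\,dt\le\frac{W(T)-W(T+\sqrt T)}{\sqrt T}\le\frac{|\zeta(T)|}{\sqrt T}\,E_{\sqrt T}(T)^{1/2}. \tag{12}$$
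The right side is at most $c\sqrt R$ by (10) and (11). By (9), $|x-x^*|\le c\sqrt R$ at some time in $[T,T+\sqrt T]$. By (11), such a bound then holds throughout that interval.

Every $t\ge2$ has the form $T+\sqrt T$ with $T\ge1$, so $|x(t)-x^*|\le c\sqrt{R(t)}$ for $t\ge2$. Thus $R(t)\le R(2)+c\sqrt{R(t)}$, and $R$ is bounded. The second assertion is now (11). □

**Lemma 4.3.** *As $T\to\infty$,*
$$W(T)+\int_0^TQ=o(T),\qquad \int_T^{2T}p\to0,\qquad \limsup\frac1{\sqrt T}\int_T^{T+\sqrt T}F(x)\,dt\le0 . \tag{13}$$

**Proof.** The averages $\bar x_T=T^{-1}\int_0^Tx$ are bounded. Jensen's inequality gives $G(\bar x_T)\preceq(y(T)-y(0))/T$, and the right side tends to $b$ by (10). So all cluster points of $\bar x_T$ lie in $C$, and
$$\liminf T^{-1}\int_0^TF(x)\,dt\ge\liminf F(\bar x_T)\ge0 .$$
Integrating (4) proves the first assertion. The second follows from $Q\ge tp$, and the third from (12) and Lemma 4.2. □

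By the Arzelà–Ascoli theorem, every sequence $t_n\to\infty$ has a subsequence along which
$$x(t_n+\cdot)\to\xi,\qquad \eta(t_n+\cdot)-\eta(t_n)\to\theta,\qquad \ell(t_n+\cdot)-\ell(t_n)\to\ell_\infty$$
locally uniformly on $\mathbb R$. We call $\xi$ a *limiting motion*.

**Lemma 4.4.** *There are a finite set $\Omega\subset(0,\infty)$ and numbers $A_\omega>0$ such that every limiting motion has the form*
$$\xi(s)=x^\circ+\mathbf 1\otimes d(s),\qquad d(s)=\sum_{\omega\in\Omega}(\alpha_\omega\cos\omega s+\beta_\omega\sin\omega s),\qquad |\alpha_\omega|^2+|\beta_\omega|^2=A_\omega^2, \tag{14}$$
*with $x^\circ\in C$. The associated $\theta$ is also a finite trigonometric sum.*

**Proof.** Let $\rho(h)=\lim_{t\to\infty}E_h(t)$. By Lemma 4.2, $\rho$ is bounded. By (6) and (13),
$$|\Delta_h\xi(s)|^2+|\Delta_h\theta(s)|^2=\rho(h)\qquad\text{for all }s. \tag{15}$$
Time shifts thus act isometrically on the bounded curve $(\xi,\theta)$. They extend uniquely to a continuous one-parameter group of isometries of its affine hull. This group fixes the center of the smallest ball containing the curve, so it is generated by a skew-symmetric matrix. Hence $(\xi,\theta)$ is a finite trigonometric sum (cf. [20]).

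Since $H-\mathbf L$ is positive semidefinite, (7) shows that $\mathbf L\dot x$ is square integrable. So $\mathbf L\xi$ is constant, and $\xi=x^\circ+\mathbf 1\otimes d$ with $x^\circ=\langle\xi\rangle$. Next, $\int_0^\tau(G(\xi)-b)\,ds\preceq\theta(\tau)$ for $\tau>0$, and $\theta$ is bounded. Jensen's inequality gives $G(x^\circ)\preceq b$, that is, $x^\circ\in C$.

To find the amplitudes, integrate (8) over $[t_n,t_n+\tau]\times[0,h]$. The terms in $\sigma$ and $p$ vanish in the limit, by (7) and (13). Since $\ell$ and $x$ are Lipschitz, $\Theta(s,k)=k\ell(s)+O(k^2)$ uniformly in $s$. Therefore
$$\int_0^\tau\big(|\Delta_h\theta|^2-|\Delta_h\xi|^2\big)ds=h^2\ell_\infty(\tau)+O(h^3)$$
uniformly in $\tau$. Dividing by $\tau$ shows that the mean of the integrand is a constant times $h^2$. By (15) this mean is bounded in $h$, so it is zero. Consequently,
$$\rho(h)=2\big\langle|\Delta_h\xi|^2\big\rangle=2N\sum_\omega\big(|\alpha_\omega|^2+|\beta_\omega|^2\big)(1-\cos\omega h).$$
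The function $\rho$ does not depend on $(t_n)$, and it determines the frequencies and amplitudes. □

So far the centers are only known to minimize the violation. Their optimality follows from recurrence.

**Lemma 4.5.** *In (14), $x^\circ\in S$. Moreover, $\operatorname{dist}\big(\tau^{-1}\int_t^{t+\tau}x,\ S\big)\to0$ as $\min\{t,\tau\}\to\infty$.*

**Proof.** Let $P$ be the convolution of the uniform probability measures on $[0,2\pi/\omega]$, $\omega\in\Omega$. If $\Omega$ is empty, let $P$ be the unit mass at $0$. Set $\hat x(t)=\int x(t+s)\,dP(s)$.

This average removes every oscillating term of (14), so $\hat x(t_n)\to x^\circ$. Hence all cluster points of $\hat x$ lie in $C$, and $\liminf F(\hat x(t))\ge0$. Since $P$ has compact support and $F(x(t))$ is bounded, Jensen's inequality shows that the last assertion of (13) also holds for $\hat x$. These two facts give
$$\frac1{\sqrt T}\int_T^{T+\sqrt T}|F(\hat x)|\,dt\to0 . \tag{16}$$

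Fix $\varepsilon>0$. By (6) and Lemma 4.2, the curve
$$\gamma_T(h)=\Big(\Delta_h\zeta(T),\ \sqrt T\int_T^{T+h}p\Big),\qquad 0\le h\le\sqrt T,$$
lies in a ball independent of $T\ge1$. Cover this ball by $n_\varepsilon$ closed sets of diameter at most $\varepsilon$. The preimage $U$ of one of them has measure at least $\sqrt T/n_\varepsilon$.

Let $h_0=\min U$ and $T'=T+\sqrt T$. For $k\in U-h_0$, (6) gives $E_k(T+h_0)\le\varepsilon^2+2\varepsilon$. By monotonicity, the same bound holds for $|\Delta_kx(t)|^2$ at all $t\ge T'$. Thus
$$|\hat x(T'+k)-\hat x(T')|^2\le\varepsilon^2+2\varepsilon\qquad(k\in U-h_0).$$
These $k$ fill at least the fraction $1/(2n_\varepsilon)$ of $[0,\sqrt{T'}]$. For large $T$, (16) therefore provides one of them with $|F(\hat x(T'+k))|\le\varepsilon$. As $F$ is Lipschitz on bounded sets,
$$|F(\hat x(T'))|\le\varepsilon+c\sqrt{\varepsilon^2+2\varepsilon}$$
for all large $T'$. So $F(\hat x(t))\to0$ and $\operatorname{dist}(\hat x(t),S)\to0$, which gives $x^\circ\in S$.

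Finally, the averages of $x$ and $\hat x$ over $[t,t+\tau]$ differ by $O(1/\tau)$, and $S$ is convex. □

**Lemma 4.6.** *Every $\omega\in\Omega$ is resonant.*

**Proof.** Since $\Omega$ is the same for all limiting motions, we may choose the sequence $t_n$. As $x$ is bounded and $y$ is Lipschitz, $\|H(t)\|\le c(1+t)$. Hence $|H\dot x|^2\le c(1+t)\,\dot x^TH\dot x$, and (7) gives $\int_0^T|H\dot x|^2=o(T)$. With (13), we can choose $t_n\ge2n$ such that
$$\int_{t_n-n}^{t_n+n}\big(Q+|H\dot x|^2\big)\,dt\to0 . \tag{17}$$

Pass to a subsequence along which $\xi$ and $\theta$ exist and each $\lambda_{ij}(t_n)$ converges in $[0,\infty]$. Then
$$\mu_{ij}(s)=\lim_n\lambda_{ij}(t_n+s)=\mu_{ij}(0)+b_{ij}s+\theta_{ij}(s)$$
is either identically infinite, or nonnegative and real analytic. Let $J_i=\{j:\mu_{ij}\not\equiv0\}$. For $j\in J_i$, we have $\mu_{ij}>0$ outside a discrete set.

From (4),
$$Q\ge\sum_iB_{f_i}(x_i^*,x_i)+\sum_{i,j}\lambda_{ij}\Big(B_{g_{ij}}(x_i^*,x_i)+b_{ij}-g_{ij}(x_i^*)\Big).$$
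By (17), Fatou's lemma and continuity, for all $s$ and all $j\in J_i$,
$$B_{f_i}(x_i^*,\xi_i(s))=0,\qquad B_{g_{ij}}(x_i^*,\xi_i(s))=0,\qquad g_{ij}(x_i^*)=b_{ij}.$$
A convex function that attains its maximum over $S$ at a relative interior point is constant on $S$. Hence $J_i\subseteq I_i$.

Let $Z_i$ be the closed convex hull of $\xi_i(\mathbb R)$. The set on which a convex function touches a tangent plane is closed and convex. So $f_i$ and the $g_{ij}$ with $j\in J_i$ coincide on $Z_i$ with their tangent planes at $x_i^*$. Since $x_i^\circ\in Z_i$ and $x^\circ\in S$, and since the projection is inactive where $\mu_{ij}>0$, we obtain
$$\nabla g_{ij}(\xi_i)=a_{ij},\qquad \dot\theta_{ij}=g_{ij}(\xi_i)-b_{ij}=a_{ij}^Td\qquad(j\in J_i).$$

For $j\notin J_i$, the boundedness of $\theta$ gives $b_{ij}=0$ and $\theta_{ij}\equiv0$. The inequality $\dot\lambda_{ij}\ge g_{ij}(x_i)$ then gives $g_{ij}\le0$ along $\xi_i$, and hence on $Z_i$. The first block of $\dot\theta$ is zero, because $\mathbf L\xi=\mathbf Lx^\circ$ is the first block of $b$.

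Almost everywhere, $\ddot x=-H\dot x-\nabla G(x)\dot y$. Along the shifts, the first term tends to zero locally in $L^2$ by (17). The factor $\nabla G(x)$ converges locally uniformly, and $\dot y$ converges weakly-$*$ to $b+\dot\theta$. Therefore
$$\ddot\xi=-\nabla G(\xi)(b+\dot\theta)=-\nabla G(x^*)(b+\dot\theta)=-\nabla G(x^*)\dot\theta ,$$
where the last step uses Lemma 2.1. Block $i$ of this equation is $\ddot d=-M_id$.

Given $\omega\in\Omega$, let $e$ be a nonzero vector among $\alpha_\omega/2$ and $\beta_\omega/2$. Comparing coefficients gives $M_ie=\omega^2e$ for every $i$. The means of $\xi_i$ with the nonnegative weights $1\pm\cos\omega s$, or $1\pm\sin\omega s$, are $x_i^\circ\pm e$. These points lie in $Z_i$, so (R1)–(R3) hold. □

We can now state the main result.

**Theorem 4.7.** *Let all $f_i,g_{ij}$ be convex and $C^2$, and let Assumptions 1 and 2 hold. Every solution of (2) has the following properties.*

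*(i) $x(t)$ is bounded, and $y(t)=tb+o(\sqrt t)$.*

*(ii) Every limiting motion has the form (14) with $x^\circ\in S$. The frequencies are resonant. The frequencies and amplitudes are the same for all limiting motions of the solution. The average of $x$ over $[t,t+\tau]$ approaches $S$ as $t,\tau\to\infty$, however slowly $\tau$ grows.*

*(iii) If the problem is nonresonant, in particular in the cases of Lemma 3.3, then $\operatorname{dist}(x(t),S)\to0$. If in addition $S$ is a singleton or Problem 2 has a multiplier, then $x(t)$ converges to a point of $S$.*

*(iv) If $\sum_i\nabla^2f_i(x_i^*)$ is positive definite at some $x^*\in S$, then $x(t)\to x^*$ and*
$$|\dot x(t)|+|G^+(x(t))-b|=o(t^{-1/2}).$$

**Proof.** Parts (i) and (ii) are Lemmas 4.2–4.6.

(iii) Here $\Omega=\emptyset$, so every cluster point of $x(t)$ lies in $S$. This also settles the singleton case. If a multiplier exists, let $x'$ and $x''$ be cluster points. By (5), $|x(t)-x'|^2-|x(t)-x''|^2$ converges. Its limit equals both $|x'-x''|^2$ and $-|x'-x''|^2$, so $x'=x''$.

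(iv) By connectivity, $\nabla^2F(x^*)$ is positive definite. Thus $S=\{x^*\}$, (R1) is impossible, and $x(t)\to x^*$ by (iii). For large $t$, $H(t)$ is uniformly positive definite, so $\int_0^\infty|\dot x|^2<\infty$ by (7). Since $\ell$ is bounded above, (3) gives $\int_0^\infty(|\dot\eta|^2+p)<\infty$. The function
$$|\dot z|^2-|b|^2=|\dot x|^2+|\dot\eta|^2+2p$$
is therefore nonnegative, integrable and nonincreasing, and hence is $o(1/t)$. By (1) and $|G^+(x)|\le|\dot y|$, it dominates $|\dot x|^2+|G^+(x)-b|^2$. □

By Remark 2.2, part (iv) contains [1, Theorem 4.4]. The next result shows that every resonance can be excited by changing only the linear terms of the objectives.

**Proposition 4.8.** *Suppose that $\omega$ is resonant. After suitable linear functions are added to the $f_i$, Problem 2 has a solution and a multiplier, and (2) has a solution whose component $x(t)$ is periodic and does not approach $C$.*

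**Proof.** Let $y^\circ=(0,\lambda^\circ)$, where $\lambda^\circ_{ij}>|a_{ij}^Te|/\omega$ for $j\in J_i$ and $\lambda_{ij}^\circ=0$ otherwise. Choose the linear terms so that $\nabla F(x^\circ)+\nabla G(x^\circ)y^\circ=0$. Then $x^\circ$ is optimal with multiplier $y^\circ$. By (R2), $b_{ij}=0$ for $j\notin J_i$.

Let $\theta_{ij}(t)=\omega^{-1}a_{ij}^Te\sin\omega t$ for $j\in J_i$, and let the other entries of $\theta$ be zero. By (R1)–(R3) and $\nabla G(x^\circ)b=0$,
$$x(t)=x^\circ+\mathbf 1\otimes e\cos\omega t,\qquad y(t)=y^\circ+tb+\theta(t)$$
solves (2). Some $a_{ij}^Te$ with $j\in J_i$ is nonzero, so $g_{ij}(x_i(t))$ periodically exceeds $b_{ij}$. □

Consider all linear perturbations of the objectives that satisfy Assumption 2. The algorithm approaches the solution set for all of them, from every initial state, if and only if all of them are nonresonant. We do not claim that each resonance is excited for the unperturbed objectives.

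Three examples delimit the rest of the theorem. They have one agent, and they extend to any $N$ by giving all agents the same data and initial state. Their constraint functions are nonnegative, so all $a_{ij}$ vanish and the problems are nonresonant. We use a smooth maximum $\operatorname{smax}(a,a')$. It is convex, nondecreasing in each argument, at least $\max\{a,a'\}$, and equal to $\max\{a,a'\}$ when $|a-a'|\ge1$.

**Example 4.9 (the exponent in (iv) is sharp).** Take $f(w)=\frac12(w-1)^2$ and $g(w)=w^{2k}$ with an integer $k\ge1$. By (iv), $w\to0$ and $\dot w\to0$, so $2k\lambda w^{2k-1}\to1$. Hence $\dot\lambda=g(w)\sim(2k\lambda)^{-2k/(2k-1)}$. Integration gives $g(w(t))\asymp t^{-2k/(4k-1)}$, and the exponent tends to $1/2$ as $k\to\infty$.

**Example 4.10 ($S\ne\emptyset$ is not enough).** On $\mathbb R^2$, let $\varrho=\sqrt{u^2+w^2}$, $f=\frac12(w-1)^2$ and $g=\operatorname{smax}(\varrho,2)-u$. Then $S$ is a half-line in $\{w=0\}$. For $u\ge3$, the dynamics are
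$$\dot u=\lambda g/\varrho,\qquad \dot w=1-w-\lambda w/\varrho,\qquad \dot\lambda=g .$$
The region $u\ge3$, $\frac13\le w\le1$, $0\le\lambda\le2u$ is invariant. Indeed, $\dot u\ge0$ and $\dot w\le1-w$ there. Also $\dot w>0$ when $w=\frac13$, and $\dot\lambda-2\dot u=g(1-4u/\varrho)<0$ when $\lambda=2u$. Trajectories in this region stay at distance at least $\frac13$ from $S$.

**Example 4.11 (a compact $S$ does not give convergence to a point).** For small $w>0$, put
$$\phi(w)=\frac{w^3}{\ln(1/w)},\qquad \psi(w)=\frac{3w^4}{\ln^2(1/w)},$$
and let both vanish for $w\le0$. The functions $g_\pm=w^2\pm u\phi(w)+u^2\psi(w)$ are $C^2$ and satisfy $g_\pm\ge\frac{11}{12}w^2$. As $w\downarrow0$, uniformly for $|u|\le3$,
$$\partial_w^2g_\pm\to2,\qquad \det\nabla^2g_\pm=(3+o(1))\,w^4/\ln^2(1/w).$$
They are therefore convex on $\mathcal B=[-3,3]\times[-2w_0,2w_0]$ for small $w_0$.

To extend them, let $\Psi=c_0\big[(|u|-2)_+^3+(|w|-w_0)_+^3\big]-1$, with $c_0$ so large that $\Psi>g_\pm+1$ on $\partial\mathcal B$. Use $\operatorname{smax}(g_\pm,\Psi)$ on $\mathcal B$ and $\Psi$ outside. These extensions are nonnegative, convex and $C^2$, and they equal $g_\pm$ on $[-2,2]\times[-w_0,w_0]$. With $f=-w$, the set $S$ is a compact segment of $\{w=0\}$.

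Put $\lambda=\lambda_++\lambda_-$ and $q=\lambda_+-\lambda_-$. In the smaller box,
$$\dot u=-q\phi-2\lambda u\psi,\qquad \dot q=2u\phi,\qquad \dot\lambda=2w^2+2u^2\psi,\qquad \dot w=1-2\lambda w-qu\phi'-\lambda u^2\psi' .$$
Thus $V=u^2+q^2/2$ satisfies $\dot V=-4\lambda\psi u^2$.

Start from $u=1$, $q=0$ and $\lambda w=\frac12$, with $\lambda$ large. While $\frac14\le\lambda w\le1$, we have $V\le1$, $0<w\le1/\lambda(0)$, and
$$\tfrac{d}{dt}(\lambda w)=\lambda\big(1-2\lambda w+O(w^2)\big).$$
These inequalities therefore persist for all time. It follows that $\dot\lambda\asymp\lambda^{-2}$ and $w\asymp t^{-1/3}$, so
$$\phi\asymp\frac1{t\ln t},\qquad \lambda\psi\asymp\frac1{t\ln^2t}.$$
Hence $\int\phi\,dt=\infty$ and $\int\lambda\psi\,dt<\infty$, and $V$ has a positive limit.

Suppose that $u$ converges. Since $q$ is bounded, the limit is $0$. Then $q$ has a nonzero limit, and the equation for $\dot u$ makes $u$ unbounded, a contradiction. So the trajectory approaches $S$ but has no limit.

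## 5. Distributed optimal load sharing

### 5.1. Problem statement

Consider a connected grid with $N$ buses and $m$ lines, in which adjacent buses communicate. Let $u\in\mathbb R^m$ be the line flows, $D_i$ the $i$th row of the incidence matrix, and $P_i^d$ the load at bus $i$. The flow formulation [1, eq. (14)] is
$$\min_u\sum_i c_i(D_iu+P_i^d)\quad\text{subject to}\quad \underline P_i\le D_iu+P_i^d\le\overline P_i,\qquad \underline u_l\le u_l\le\overline u_l, \tag{18}$$
with finite limits. Bus $i$ holds its cost $c_i$, its generation limits, and the limits of its incident lines.

### 5.2. Algorithm

We apply (2) directly to (18), so each bus estimates the whole flow vector. The reduced-state variant [1, eq. (16)] is not considered here.

**Corollary 5.1.** *Let $N\ge3$ and let the costs $c_i$ be convex and $C^2$, possibly linear. For arbitrary loads, $x(t)$ converges to a point of $S$ along every solution of (2). If (18) is feasible, all buses converge to the same optimal flow. Otherwise they converge to a cheapest point of least violation, and $y(t)/t\to b\ne0$.*

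**Proof.** A bound on $|G^+(x)|$ bounds the differences $x_i-x_k$. It also bounds the estimate of each line flow at the ends of that line. So $|G^+|$ has compact sublevel sets, and $S$ is nonempty and compact. The constraints $G(x)\preceq b$ are affine, so a multiplier exists [24, Section 28].

Each $a_{ij}$ is supported on the lines incident to bus $i$. No line is incident to three buses, so Lemma 3.3(c) applies. The conclusion follows from Theorem 4.7(i) and (iii). □

## 6. Conclusions

For convex $C^2$ data on a connected undirected graph, we described the limiting behavior of the algorithm of [1] when the least-violation solution set is nonempty and either is bounded or admits a multiplier. The estimates approach this set unless all agents share a resonance. In the resonant case, any remaining oscillation is harmonic and centered in the set. Convergence rates without curvature, and extensions to directed or switching graphs, are not settled here.

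## References

[1] P. Yi, Y. Hong, F. Liu, Distributed gradient algorithm for constrained optimization with application to load sharing in power systems, Systems Control Lett. 83 (2015) 45–52.

[2] A. Nedić, A. Ozdaglar, P.A. Parrilo, Constrained consensus and optimization in multi-agent networks, IEEE Trans. Automat. Control 55 (2010) 922–938.

[3] J. Wang, N. Elia, Control approach to distributed optimization, in: Allerton Conference, 2010, pp. 557–561.

[4] K. Arrow, L. Hurwicz, H. Uzawa, Studies in Linear and Non-linear Programming, Stanford University Press, 1958.

[5] D. Feijer, F. Paganini, Stability of primal–dual gradient dynamics and applications to network optimization, Automatica 46 (2010) 1974–1981.

[6] A. Cherukuri, E. Mallada, J. Cortés, Asymptotic convergence of constrained primal–dual dynamics, arXiv:1510.02150.

[7] A. Cherukuri, E. Mallada, S. Low, J. Cortés, The role of convexity on saddle-point dynamics: Lyapunov function and robustness, arXiv:1608.08586.

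[8] T. Holding, I. Lestas, Stability and instability in saddle point dynamics, Parts I and II, arXiv:1707.07349 and arXiv:1707.07351.

[9] P. You, Y. Liu, E. Mallada, A function-centric analysis of saddle flow dynamics: stability and algorithm design, arXiv:2409.05290.

[10] S. Yamashita, T. Hatanaka, J. Yamauchi, M. Fujita, Passivity-based generalization of primal–dual dynamics for non-strictly convex cost functions, arXiv:1811.08640.

[11] Y. Tang, G. Qu, N. Li, Semi-global exponential stability of augmented primal–dual gradient dynamics for constrained convex optimization, arXiv:1903.09580.

[12] X. Ren, M. Bin, I. Notarnicola, T. Parisini, An exponentially stable discrete-time primal–dual algorithm for distributed constrained optimization, arXiv:2503.06662.

[13] A. Chiche, J.Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, J. Convex Anal. 23 (2016) 425–459.

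[14] Y.-H. Dai, L. Zhang, The augmented Lagrangian method can approximately solve convex optimization with least constraint violation, arXiv:2111.06194.

[15] R. Andrews, J. Carpentier, A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.

[16] E.K. Ryu, Y. Liu, W. Yin, Douglas–Rachford splitting and ADMM for pathological convex optimization, arXiv:1801.06618.

[17] D. Applegate, M. Díaz, H. Lu, M. Lubin, Infeasibility detection with primal–dual hybrid gradient for large-scale linear programming, arXiv:2102.04592.

[18] A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971) 235–240.

[19] C.M. Dafermos, M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, J. Funct. Anal. 13 (1973) 97–106.

[20] J. von Neumann, I.J. Schoenberg, Fourier integrals and metric geometry, Trans. Amer. Math. Soc. 50 (1941) 226–251.

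[21] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

[22] R.T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, Proc. Sympos. Pure Math. 18, Part 1 (1970) 241–250.

[23] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[24] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
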